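# Regularized impurity reduction: A short proof of the complexity guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees are usually grown by greedy impurity reduction, which pays no attention to the cost of evaluating the tree. Zhang and Gionis added a balance term and an efficiency term to the splitting criterion, and proved a logarithmic approximation guarantee for the expected cost of the resulting tree. Their proof builds on the analysis of adaptive submodular ranking, which compares the greedy tree with an optimal tree over time. We give a short, self-contained proof for the same algorithm, with arbitrary probabilities, test costs and numbers of outcomes. It consists of two elementary lemmas and one bottom-up charging step. The leading constant drops from 300 to 4, the impurity function need not be decomposable, and the stopping threshold may be any number in $[0,1]$.

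## 1 Introduction

A decision tree classifies an object by applying a sequence of tests to it. When the sequence is short and the tests are cheap, the prediction is easy to obtain and to explain. The expected cost of the tests applied to a random object is therefore a natural measure of tree complexity. Classical methods such as CART (Breiman et al., 1984) and C4.5 (Quinlan, 1993) choose tests by impurity reduction and make no attempt to bound this measure.

Zhang and Gionis (2022) formalize the task as the *non-overfitting group identification* (NGI) problem. Their greedy algorithm scores a test by its balance, its progress towards termination, and its impurity reduction weighted by a parameter $\lambda$. Their main theorem gives an approximation ratio of $O(\log 1/p_{\min}+\log n+\lambda\epsilon_h)$. Here $n$ is the number of objects, $p_{\min}$ is the least probability of an object, and $\epsilon_h$ is the largest impurity score of a class.

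Their proof treats cost as time, cuts time into geometrically growing intervals, and keeps track of tests that straddle two intervals. It imports three lemmas from Navidi et al. (2020), extends two of them to the new score, and solves a recurrence for the probability of being unfinished at a given time.

In this paper we show that *no time axis is needed*. Call the numerator of the greedy score the *gain*. We prove two facts about each node $S$ of the greedy tree, whose probability we denote by $p(S)$. First, the gains in the subtree of $S$ add up to at most $L\,p(S)$, where $L$ has the order of the desired ratio. Second, half of the probability of $S$ lies on objects that are expensive in the optimal tree, relative to the greedy score at $S$. Working upwards from the leaves, every node can then reserve for itself enough of the optimal cost to pay a $1/(4L)$ fraction of its own cost.

Our contributions are the following.

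- We prove the theorem of Zhang and Gionis for their unmodified algorithm, without relying on any earlier approximation result. The tools are Jensen's inequality, a union bound, and $1-u\le\ln(1/u)$.
- The proof gives an explicit ratio with leading constant 4, where the original proof gives 300.
- It applies to every non-negative concave impurity function and every stopping threshold. The original proof uses decomposability, as well as a condition on the threshold, such as being a multiple of a common divisor of the probabilities.

Section 2 reviews earlier analyses and the ideas we take from them. Sections 3 and 4 recall the problem and the algorithm. Section 5 contains the proof, and Section 6 concludes.

## 2 Related work

**Identification.** Logarithmic approximations of the minimum expected cost are known for identifying an object (Gupta et al., 2017) and for identifying its class (Cicalese et al., 2014). The logarithmic order is unavoidable unless $\mathrm P=\mathrm{NP}$ (Chakaravarthy et al., 2007). Szyfelbein (2026) obtains a simple analysis for object identification by designing a different algorithm, which selects whole families of tests through maximum coverage. His analysis does not cover rules that select one test at a time.

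**Adaptive submodular ranking.** The balance and efficiency terms come from Navidi et al. (2020), who build on Azar and Gamzu (2011). We keep two of their ideas. One is to bound these terms along the path of an object by a halving argument and a logarithmic sum, as in our Lemma 3. The other is to follow the path of the optimal tree that takes the largest part of a greedy node at every test, as in our Lemma 4; they call this path the *stem*. That impurity reductions telescope was observed by Zhang and Gionis (2022). They telescope object by object, which is where decomposability enters their proof.

**Simplified greedy analyses.** Al-Thani et al. (2024) replace geometric intervals by continuous time and obtain leading constant 4 for adaptive submodular cover. Zhuo and Nagarajan (2025) combine that method with stems to prove a ratio of $8(1+\ln n)$ for a greedy rule for object identification. These are the simplest analyses we know for rules of this kind, although neither treats the NGI algorithm. Both compare the states active at each time with the optimal tree truncated at a rescaled time, and then relate non-completion probabilities through a double integral. Our charging step replaces this entire comparison.

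**Charging arguments.** Our comparison threshold at a node is half of its *price*, in the sense of the histogram proof for min-sum set cover (Feige et al., 2004). Our factor $4=2\cdot2$ arises as it does there. The bottom-up allocation is borrowed from harmonic analysis, where it shows that Carleson families of dyadic cubes are sparse (Lerner and Nazarov, 2015, Lemma 6.3). Hänninen (2017) gives the history of that result, including the work of Verbitsky and of Cascante and Ortega. What we add is the observation that this allocation carries the price argument from a sequence of tests to a tree.

## 3 Problem definition

An instance consists of a set $X$ of $n$ objects, a label $\ell(x)$ from one of $k$ classes for each object, a probability distribution $p$ on $X$, a finite set $\mathcal D$ of tests, and a threshold $\theta\in[0,1]$. We write $p(S)=\sum_{x\in S}p(x)$ and $p_{\min}=\min_x p(x)>0$. A test $d$ has cost $c(d)>0$ and returns an outcome $d(x)$ on object $x$. As in Zhang and Gionis (2022), any two objects are separated by some test.

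A test $d$ divides a set $S\subseteq X$ into non-empty *parts*, one for each outcome that occurs. The part containing $x\in S$ is
$$S_d^x=\{y\in S: d(y)=d(x)\}.$$
We identify a node of a decision tree with the set of objects that reach it. Thus the root is $X$, and the children of an internal node are its parts under the test placed there. Let $c(T,x)$ be the total cost of the tests on the path of $x$ in a tree $T$. The expected cost of $T$ is $c(T)=\sum_x p(x)\,c(T,x)$.

A pair of objects is *heterogeneous* if their labels differ, and $P(S)$ denotes the number of such pairs in $S$. We call $S$ *terminal* if $P(S)=0$ or $p(S)\le\theta$. Every subset of a terminal set is terminal.

**Problem 1 (Non-overfitting group identification).** Among the decision trees whose leaves are all terminal, find one of minimum expected cost.

**Impurity functions.** Let $h$ be a non-negative concave function of class distributions, and let $h(S)$ be its value on the class distribution of $S$ under $p$. Set
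$$h(S\mid d)=\sum_{A}\frac{p(A)}{p(S)}\,h(A),$$
where $A$ ranges over the parts of $S$ under $d$. Jensen's inequality gives $h(S\mid d)\le h(S)$. Let $h_{\max}$ be the maximum of $h(S)$ over non-empty $S\subseteq X$.

Zhang and Gionis also require $h$ to be *decomposable*, meaning that $h(S)=\sum_{x\in S}\frac{p(x)}{p(S)}h_{\ell(x)}(S)$ for certain class scores $h_\ell$. Their bound uses $\epsilon_h=\max_S\max_{x\in S}h_{\ell(x)}(S)$. An average is at most a maximum, so in that case $h_{\max}\le\epsilon_h$.

## 4 Algorithm

We recall the algorithm of Zhang and Gionis in a notation suited to the proof. The *gain* of a test $d$ at a non-terminal node $S$ is
$$
g(S,d)=\underbrace{\sum_{x\in S}p(x)\,b_x(S,d)}_{\text{balance}}
+\underbrace{\sum_{x\in S}p(x)\,e_x(S,d)}_{\text{efficiency}}
+\lambda\,\underbrace{p(S)\big(h(S)-h(S\mid d)\big)}_{\text{discrimination}},
$$
where $\lambda\ge0$, and $b_x$ and $e_x$ are defined next.

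For the balance term, let $v(S,d)$ be an outcome whose part of $S$ has the largest cardinality, with ties broken arbitrarily. Put $b_x(S,d)=1$ if $d(x)\ne v(S,d)$, and $b_x(S,d)=0$ otherwise.

For the efficiency term, let $\theta_x=\max\{\theta,p(x)\}$. For sets $A$ containing $x$, put
$$
r_x(A)=P(A)\cdot\max\{p(A)-\theta_x,\,0\},
\qquad\text{and let}\qquad
e_x(S,d)=1-\frac{r_x(S_d^x)}{r_x(S)}.
$$
Since $p(A)\le p(x)$ forces $A=\{x\}$, we have $r_x(A)=0$ exactly when $A$ is terminal. Moreover, $r_x$ is monotone under inclusion. Hence $e_x(S,d)$ is well defined and lies in $[0,1]$, and all three terms of the gain are non-negative.

> **Algorithm 1** (Zhang and Gionis, 2022). Start with $S=X$.
>
> 1. If $S$ is terminal, make it a leaf that predicts its majority class.
> 2. Otherwise, place at $S$ a test $d_S$ maximizing $g(S,d)/c(d)$, and recurse on each part.

The original description expresses efficiency through a function of a set $U$ of tests. With $A$ denoting the set of objects that agree with $x$ on $U$, that function is
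$$
f_x(U)=1-\Big(1-\min\Big\{\frac{1-p(A)}{1-\theta_x},1\Big\}\Big)\frac{P(A)}{P(X)}=1-\frac{r_x(A)}{r_x(X)}.
$$
When $U$ is the set of tests above $S$, we have $A=S$. As $f_x(\mathcal D)=1$, the original summand $\frac{f_x(U\cup\{d\})-f_x(U)}{f_x(\mathcal D)-f_x(U)}$ equals $e_x(S,d)$.

A test that is constant on $S$ has zero gain. Some test splits $S$, and such a test has positive balance. Therefore $d_S$ always splits $S$, and it makes no difference whether previously used tests are excluded from the maximization.

Write $g(S)=g(S,d_S)$, and let $Z(S)=g(S)/c(d_S)>0$ be the greedy score at $S$. The greedy choice says that
$$
g(S,d)\le Z(S)\,c(d)\qquad\text{for every test } d. \tag{1}
$$

## 5 Approximation guarantee

Let $T_A$ be the tree built by Algorithm 1, and let $T^*$ be an optimal tree. The following statement contains Theorem 1 of Zhang and Gionis (2022).

**Theorem 1.** *For every NGI instance, every non-negative concave $h$ and every $\lambda\ge0$,*
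$$
c(T_A)\le 4L\,c(T^*),\qquad\text{where}\quad L=2+\log_2 n+\ln\frac{n^2}{p_{\min}}+\lambda h_{\max}.
$$
*In particular, for decomposable $h$ the approximation ratio is $O(\log 1/p_{\min}+\log n+\lambda\epsilon_h)$.*

For the two standard impurity functions the bound takes the following form.

**Corollary 2.** *The ratio is $O(\log 1/p_{\min}+\log n+\lambda\log k)$ for entropy, and $O(\log 1/p_{\min}+\log n+\lambda)$ for the Gini index. For constant $\lambda$, it is $O(\log 1/p_{\min}+\log n)$ in both cases.*

*Proof.* We have $h_{\max}\le\log\min\{k,n\}$ for entropy and $h_{\max}\le1$ for the Gini index. ∎

### 5.1 Proof of Theorem 1

The first lemma limits the gain that a subtree can collect.

**Lemma 3.** *For every internal node $S$ of $T_A$,*
$$\sum_R g(R)\le L\,p(S),$$
*where $R$ ranges over the internal nodes of the subtree rooted at $S$, including $S$.*

*Proof.* The discrimination term at $R$ is $p(R)h(R)$ minus the sum of the same quantity over the children of $R$. These terms telescope, and since $h\ge0$, their sum is at most $p(S)\,h_{\max}$.

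We count the other two terms object by object. Fix $x\in S$, and let $S=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_q$ be its path to a leaf. A step with $b_x=1$ at least halves the cardinality of the node, so the values $b_x$ on this path sum to at most $\log_2 n$.

The last two values $e_x$ on the path sum to at most 2. If $q>2$, then by $1-u\le\ln(1/u)$ the remaining ones sum to
$$
\sum_{j=0}^{q-3}\Big(1-\frac{r_x(S_{j+1})}{r_x(S_j)}\Big)\le\ln\frac{r_x(S_0)}{r_x(S_{q-2})}\le\ln\frac{n^2}{p_{\min}}.
$$
For the last inequality, note that $r_x(S_0)\le n^2$. Also, $S_{q-1}$ is not terminal, so $P(S_{q-2})\ge1$ and $p(S_{q-2})\ge p(S_{q-1})+p_{\min}>\theta_x+p_{\min}$.

Multiplying the bounds for $x$ by $p(x)$, summing over $x\in S$, and adding $\lambda\,p(S)\,h_{\max}$ gives the lemma. ∎

The second lemma shows that a low greedy score forces a high optimal cost. Call an object $x\in S$ *expensive for $S$* if
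$$
c(T^*,x)\ge\frac{p(S)}{2Z(S)},
$$
and *cheap for $S$* otherwise.

**Lemma 4.** *For every internal node $S$ of $T_A$, the objects that are expensive for $S$ have total probability at least $p(S)/2$.*

*Proof.* For $x\in S$, list the tests on the path of $x$ in $T^*$, up to and including the first test $d$ with $d(x)\neq v(S,d)$. If there is no such test, list the whole path. Call this list $W_x$. We claim that
$$
\sum_{d\in W_x}\big(b_x(S,d)+e_x(S,d)\big)\ge1. \tag{2}
$$

This is clear if some $d\in W_x$ has $b_x(S,d)=1$ or $e_x(S,d)=1$, so suppose that none does. Then $W_x$ is the whole path, so $A=\bigcap_{d\in W_x}S_d^x$ lies in a leaf of $T^*$ and is terminal. Also, for each $d\in W_x$,
$$
1-e_x(S,d)=\Big(1-\frac{P(S)-P(S_d^x)}{P(S)}\Big)\Big(1-\frac{p(S\setminus S_d^x)}{p(S)-\theta_x}\Big),
$$
with both factors in $(0,1]$. Thus $e_x(S,d)$ is at least each of the two fractions. There are two cases.

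- If $P(A)=0$, every heterogeneous pair of $S$ fails to lie in some $S_d^x$. So the first fractions sum to at least 1.
- If $p(A)\le\theta$, the sets $S\setminus S_d^x$ cover $S\setminus A$, which has probability at least $p(S)-\theta_x$. So the second fractions sum to at least 1.

This proves (2).

All the lists $W_x$ are initial segments of a single path from the root of $T^*$, namely the one that takes the outcome $v(S,d)$ at each test $d$ for as long as possible. Let $F$ be the set of cheap objects, which we may assume is non-empty. Choose $y\in F$ with the longest list. Then $W_y$ contains $W_x$ for every $x\in F$, and
$$
p(F)\le\sum_{d\in W_y}g(S,d)\le Z(S)\sum_{d\in W_y}c(d)\le Z(S)\,c(T^*,y)<\frac{p(S)}2 .
$$
The first inequality is (2) weighted by $p(x)$ and summed over $x\in F$, using that all terms of the gain are non-negative. The second is (1). ∎

It remains to charge the greedy tree to the optimal one.

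*Proof of Theorem 1.* Give each object $x$ a divisible supply of size $p(x)$. Visit the internal nodes of $T_A$ so that each node comes after all of its descendants. When $S$ is visited, it withdraws a total amount $g(S)/(2L)$ from the remaining supplies of the objects that are expensive for $S$.

Enough supply is always left. By Lemma 4, these objects started with at least $p(S)/2$. The only earlier nodes that intersect $S$ are its descendants. By Lemma 3, their withdrawals together with that of $S$ total at most $p(S)/2$.

Let $w(S,x)$ be the amount that $S$ takes from $x$, so that $\sum_S w(S,x)\le p(x)$. With $S$ ranging over the internal nodes of $T_A$, we obtain
$$
c(T^*)\;\ge\;\sum_S\sum_{x\in S}w(S,x)\,c(T^*,x)
\;\ge\;\sum_S\frac{g(S)}{2L}\cdot\frac{p(S)}{2Z(S)}
\;=\;\frac1{4L}\sum_S p(S)\,c(d_S)
\;=\;\frac{c(T_A)}{4L}.
$$
The statement for decomposable $h$ follows from $h_{\max}\le\epsilon_h$. ∎

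## 6 Conclusion

The complexity guarantee for regularized impurity reduction follows from a bound on the gain in each subtree, a comparison of each node with one path of the optimal tree, and a bottom-up allocation of probability. The discrimination term enters only through two properties: it is non-negative, and its sum over the subtree of $S$ is at most $h_{\max}\,p(S)$. This is why every non-negative concave impurity function is admissible, which provides the broader family that Zhang and Gionis list as a future direction. We do not know whether the constant 4 can be lowered for their algorithm.
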